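# Optimization with Few Matrix–Vector Products on the Generalized Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Retraction-free methods minimize a smooth function $f$ subject to $X^\top BX=I_p$ while accessing $B$ only through multiplications. The landing method reaches an $e$-critical point in $\mathcal O(e^{-2})$ iterations, each of which multiplies $B$ by $p$ vectors. We determine how many of these products are needed in high dimension. Let $I\preceq B\preceq\kappa I$ with $\kappa\ge2$, and let the smoothness constant, the Frobenius norm of the gradient and the initial gap be at most one. For small $e$, the optimal number of products is $\Theta(\min\{\kappa p^{1/2},\kappa^{1/2}p^{3/4}\}\,e^{-2})$, with no logarithmic factors. The lower bound holds for all randomized algorithms, even when calls to $f$ are free of charge. A deterministic algorithm attains it with $\mathcal O(e^{-2})$ gradient calls. Every method that multiplies $B$ by $p$ vectors at a time, including the landing, is suboptimal by a factor of order at least $\sqrt p$ when $\kappa=2$.

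## 1 Introduction

Canonical correlation analysis (CCA), independent component analysis and the generalized eigenvalue problem (GEVP) are instances of

$$\min_{X\in\mathrm{St}_B(p,n)}f(X),\qquad \mathrm{St}_B(p,n)=\{X\in\mathbb R^{n\times p}:X^\top BX=I_p\},\tag{1}$$

with $B$ positive definite. The landing method of Vary, Ablin, Gao and Absil (2024) solves (1) without factorizing $B$. With exact information it needs $\mathcal O(e^{-2})$ iterations to reach an $e$-critical point (their Theorem 2.8). Each iteration forms $BX$, which is the main cost of handling the constraint when $B$ is dense and $n\gg p$.

This paper asks how far that cost can be reduced. We count products $v\mapsto Bv$ separately from calls to $f$. Suppose that $I\preceq B\preceq\kappa I$, that $f$ is $L$-smooth with initial gap $\Delta$, and that the *nuclear* norm of $\nabla f$ is at most $G$. We show that, in the parameter range (3) below and for small $e$, the optimal number of products is of order

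$$N_\star=\min\Big\{\kappa G,\ \sqrt{p\,\kappa GL}\Big\}\,\frac{\Delta}{e^2}.\tag{2}$$

The two regimes have a simple origin. The matrix $B$ enters the optimality condition $\nabla f(X)=BX\Lambda$ through a multiplier with $\|\Lambda\|_*\le G$. An average column therefore feels a curvature of at most $\kappa G/p$ from the constraint. When this is below $L$, most columns can take several steps without a new product. When it exceeds $L$, Krylov acceleration yields a square root.

| Gradient bound | Condition number | Algorithms | Products with $B$ |
|---|---|---|---|
| spectral norm $\le1$ | $\kappa\ge2$ | all | $\Theta(\kappa^{1/2}p\,e^{-2})$ |
| Frobenius norm $\le1$ | $2\le\kappa\le\sqrt p$ | all | $\Theta(\kappa\,p^{1/2}e^{-2})$ |
| Frobenius norm $\le1$ | $\kappa\ge\max\{2,\sqrt p\}$ | all | $\Theta(\kappa^{1/2}p^{3/4}e^{-2})$ |
| Frobenius norm $\le1$ | $\kappa=2$ | $p$ vectors at a time | $\Omega(p\,e^{-2})$ |

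*Table 1. Consequences of our results for $L=\Delta=1$ and small $e$. The first row takes $G=p$ in (2), and the next two take $G=\sqrt p$.*

After a review of earlier work, we proceed as follows.

- Section 2 proves the lower bound (Theorem 2.6) and a larger bound for methods that multiply by full blocks (Corollary 2.7). Both apply to every kind of critical point, including saddles and maximizers.
- Section 3 gives an algorithm that attains (2) up to an absolute constant (Theorem 3.4).

**Notation and terminology.** The Frobenius, spectral and nuclear norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$. We write $\mathrm{sym}(M)=(M+M^\top)/2$, and $P_Y$ for the orthogonal projector onto a subspace $Y$ or onto the range of a matrix $Y$. Scalar functions act on symmetric matrices through their eigenvalues. A function is $L$-smooth if its gradient is $L$-Lipschitz in the Frobenius norm.

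### 1.1 Earlier methods for the generalized Stiefel manifold

**Riemannian methods.** Riemannian gradient descent takes $\mathcal O(e^{-2})$ iterations (Boumal et al., 2019), and the standard retractions on $\mathrm{St}_B(p,n)$ multiply $B$ by an $n\times p$ matrix. Shustin and Avron (2019) reduce the effect of conditioning by preconditioning the metric. For the quadratic objectives of the GEVP and CCA, inexact linear solves give a $\sqrt\kappa$ dependence (Ge et al., 2016).

**Infeasible methods.** The landing was introduced for the orthogonal group by Ablin and Peyré (2022) and extended to (1) by Vary et al. (2024). Jiang et al. (2026) give an exact penalty for (1), whose gradient also requires $BX$. Goyens et al. (2026) sketch the landing field when $B=I$. This makes iterations cheaper, but their guarantee has the slower stochastic rate.

### 1.2 Existing lower bounds

**Nonconvex optimization.** Carmon et al. (2020) prove that $\Omega(L\Delta/e^2)$ gradient calls are needed without constraints. We borrow their sign-symmetric chain and their idea of compressing large queries. Liu et al. (2023) obtain bounds that scale with the conditioning of an affine constraint. The closest construction is that of Zhang et al. (2026a) for unconstrained problems with a Lipschitz Hessian. They multiply the length of a chain by the cost of a linear solve, using gates that reveal one right-hand side at a time. Our instance has the same architecture.

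**Matrix–vector products.** Lower bounds are known for principal components (Simchowitz et al., 2018), linear systems (Braverman et al., 2020; Dereziński et al., 2026) and low-rank approximation (Zhang et al., 2026b). We use the observation of Braverman et al. that adaptive queries to a Wishart matrix leave a Wishart Schur complement.

**Comparison with this work.** These results do not give the dependence on $p$ in (1), and we know of no earlier method for general smooth $f$ that uses $o(p)\,e^{-2}$ products. Two features of (1) need new arguments. All columns share one matrix $B$, so a product with a combination of columns might serve several of them. Also, the multiplier at a critical point can have any signature, so the gates must work for indefinite $\Lambda$.

## 2 A Lower Bound on the Number of Products

An instance consists of $f$, $B$ and a starting point $X^{\rm init}\in\mathrm{St}_B(p,n)$.

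**Assumption 2.1 (Constraint).** $I_n\preceq B\preceq\kappa I_n$.

**Assumption 2.2 (Objective).** The function $f$ is $L$-smooth on $\mathbb R^{n\times p}$. On $\mathrm{St}_B(p,n)$ it satisfies $\|\nabla f\|_*\le G$ and $f\ge f(X^{\rm init})-\Delta$.

The normalization $B\succeq I_n$ only fixes the units of $X$. An algorithm knows $X^{\rm init}$ and the constants. It adaptively makes *products* $v\mapsto Bv$ and *calls* $X\mapsto(f(X),\nabla f(X))$ at arbitrary arguments. Its computation and memory are unrestricted.

Let $\mathrm T_X=\{D:\mathrm{sym}(X^\top BD)=0\}$, and let $\mathrm{grad}f(X)$ be the orthogonal projection of $\nabla f(X)$ onto $\mathrm T_X$. Then

$$\|\mathrm{grad}f(X)\|=\min_{\Lambda=\Lambda^\top}\|\nabla f(X)-BX\Lambda\|.$$

**Definition 2.1 (Critical point).** A matrix $X$ is *$e$-critical* if $\|\mathrm{grad}f(X)\|\le e$ and $\|X^\top BX-I_p\|_2\le1/2$.

For $e\le1/8$, this asks less than the definition of Vary et al. (2024). The algorithm of Section 3 returns an exactly feasible point, so both of our bounds apply to their definition.

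Set $\mu=\min\{L,\kappa G/p\}$, so that $N_\star=\sqrt{p\kappa G\mu}\,\Delta/e^2$. In this section we assume

$$\kappa\ge2,\qquad G\le pL,\qquad p\mu\Delta\le G^2.\tag{3}$$

The last two conditions hold when $L=\Delta=1$ and $\sqrt p\le G\le p$.

### 2.1 A single link

**Definition 2.2 (Link).** A *$(K,\delta)$-link* consists of an $m\times m$ matrix $A$ with $I\preceq A\preceq KI$ and matrices $U,V\in\mathbb R^{m\times p}$ of spectral norm at most one, such that for some $c_1,c_2\ge1/100$,

$$\|V^\top A^{-1}U-c_1I_p\|_2\le\delta,\qquad\|V^\top A^{-1}V-c_2I_p\|_2\le\delta.$$

Thus a force along $U$ causes a displacement correlated with $V$. We want $V$ to be hard to find from $U$, in the sense of the following game. A player makes at most $N$ adaptive products with $A$ and is then shown $U$. It makes fewer than $t$ further products and outputs $Y\in\mathbb R^{m\times p}$. It *wins* if $\|P_YV\|^2>\sigma p$.

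**Lemma 2.3 (Hard links).** Let $\sigma\in(0,1)$, $K\ge2$ and $p\ge1$. There are an integer $t\ge\sigma^2p\sqrt K/48$ and a sequence of random triples $(A,U,V)$, with $m\to\infty$, such that for every fixed $\delta>0$ and $N$:

1. the triple is a $(K,\delta)$-link with probability tending to one;
2. the winning probability tends to zero, uniformly over all players.

The proof is in Appendix A.1.

### 2.2 A chain of links

Let $\phi=1+\tanh$. Let $\psi$ vanish on $(-\infty,0]$ and have derivative $\exp(-1/x)$ for $x>0$, so that $0\le\psi',\psi''\le1$. Put $\gamma=\psi(9\cdot10^{-5})/4$. Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,\gamma]$ and $1$ on $[2\gamma,\infty)$. For $R\ge1$, define

$$\rho(Z)=Z(I_p+Z^\top Z/R^2)^{-1}.$$

This map preserves the range of $Z$ and satisfies $\|\rho(Z)\|_2\le R/2$.

Given links $(A_i,U_i,V_i)$ and variables $Z_i\in\mathbb R^{m\times p}$ for $1\le i\le T$, set

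$$u_i=\tfrac1p\langle U_i,\rho(Z_i)\rangle,\quad\Sigma_i=\mathrm{sym}(V_i^\top\rho(Z_i)),\quad\tau_i^\pm=\tfrac1p\mathrm{Tr}\,\psi(\pm\Sigma_i),\quad a_i^\pm=\chi(\tau_i^\pm).$$

We call $a_i^\pm$ the *gates* of link $i$. With $a_0^+=1$ and $a_0^-=0$, the chain is

$$g(Z)=p\sum_{i=1}^T\big[a_{i-1}^+\phi(u_i)-a_{i-1}^-\phi(-u_i)\big].\tag{4}$$

**Proposition 2.4 (Smoothness constants).** There is an absolute constant $C_1\ge2$, independent of $R$, such that $g$ is $C_1$-smooth, $\|\nabla_{Z_i}g\|_2\le C_1$ for every $i$, and $|g|\le2pT$.

The proof is in Appendix A.2. To place the chain on the manifold, split the rows of $X$ into $X_0\in\mathbb R^{p\times p}$ and $X_1,\dots,X_T\in\mathbb R^{m\times p}$. Define

$$B=I_p\oplus bA_1\oplus\dots\oplus bA_T,\qquad f(X)=\lambda\,\mathrm{Tr}X_0+\lambda bs^2\,g(X_1/s,\dots,X_T/s),\tag{5}$$

and $X^{\rm init}=(-I_p;0;\dots;0)$. The parameters are

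$$\lambda=\frac G{C_1p},\quad b=\min\Big\{\frac{pL}G,\frac\kappa2\Big\},\quad K=\frac\kappa b,\quad s=\frac e{\delta\lambda b\sqrt p},\quad T=\Big\lfloor\frac{\delta^2\lambda b\Delta}{C_1^3e^2}\Big\rfloor.$$

By (3), $b\ge1$ and $K\ge2$. Moreover $p\mu/(2G)\le b\le p\mu/G$.

**Lemma 2.5 (Critical points open every link).** There are absolute constants $\delta\in(0,1)$ and $R\ge1$ with the following property. Assume (3) and $e\le\lambda/2$. For any $(K,\delta)$-links:

1. the instance (5) satisfies Assumptions 2.1 and 2.2, and $\|\nabla f\|_2\le\sqrt2\lambda\le G/p$ everywhere;
2. at every $e$-critical point, $\max\{a_i^+,a_i^-\}=1$ for all $i\le T$.

The proof is in Appendix A.3. The objective reveals $U_{i+1}$ only where a gate of link $i$ is open, and opening that gate requires winning the game. The costs of the links therefore add up.

**Theorem 2.6 (Lower bound).** There is an absolute constant $c>0$ with the following property. Assume (3) and $0<e\le c\min\{G/p,\sqrt{\mu\Delta}\}$. For every $N_f$ there is a dimension $n$ in which every randomized algorithm that makes at most $cN_\star$ products and $N_f$ calls fails, on some instance, to output an $e$-critical point with probability at least $0.99$. The instance satisfies Assumptions 2.1 and 2.2, and $\|\nabla f\|_2\le G/p$.

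The proof is in Appendix A.4. The bound also covers oracles that return $B_\zeta v$ for an unbiased estimate $B_\zeta$, since $B_\zeta=B$ is a special case.

A *block algorithm* accesses $B$ only through maps $Y\mapsto BY$ with $Y\in\mathbb R^{n\times p}$, each costing $p$ products. Examples are the landing, the penalty method of Jiang et al. (2026), and Riemannian gradient descent in the Euclidean metric.

**Corollary 2.7 (Block algorithms).** Consider instances with $\kappa=2$, $L=\Delta=1$ and $\|\nabla f\|\le1$, and let $e$ be below an absolute constant. Then block algorithms need $\Omega(p/e^2)$ products, in the sense of Theorem 2.6.

The proof is in Appendix A.5.

## 3 A Matching Algorithm

This section shows that Theorem 2.6 is tight. Condition (3) is no longer needed. Set

$$\eta=\frac e{20},\qquad r=\frac\eta\mu,\qquad k=\bigg\lceil\sqrt{\frac{\kappa G}{p\mu}}\bigg\rceil,\qquad\theta=\frac{k\eta^2}{\kappa G}.$$

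### 3.1 A surrogate built from known products

Let $X$ be feasible, with $BX$, $f(X)$ and $\nabla f(X)$ known. Take an eigendecomposition

$$\Lambda:=\mathrm{sym}(X^\top\nabla f(X))=\sum_{j=1}^p\lambda_jq_jq_j^\top,\qquad\ell_j:=\kappa|\lambda_j|.$$

Since $\|X\|_2\le1$, we have $\sum_j\ell_j\le\kappa G$. As in Robinson (1972), we freeze the multiplier and work with the Lagrangian on the tangent space,

$$\mathcal L(D)=f(X+D)-\tfrac12\langle\Lambda,D^\top BD\rangle,\qquad D\in\mathrm T_X.$$

Suppose that the action of $B$ is known on a subspace $\mathcal V\subset\mathbb R^n$ and that $f$ has been called at $X+W$. Define

$$\pi_j(d)=\min_{v\in\mathcal V}\,(d-v)^\top\big(\ell_jI+\tfrac12\lambda_jB\big)(d-v),\qquad\Pi(D)=\sum_j\pi_j(Dq_j),$$

and the surrogate

$$\begin{aligned}\mathcal U(D)={}&f(X+W)+\langle\nabla f(X+W),D-W\rangle+L\|D-W\|^2\\&+\tfrac\mu2\|D\|^2-\tfrac12\langle\Lambda,D^\top BD\rangle+\Pi(D).\end{aligned}$$

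The unknown part of $B$ cancels between the last two terms.

**Lemma 3.1 (Surrogate).** The function $\mathcal U$ is quadratic, and its coefficients can be computed without further products or calls. It satisfies $\mathcal U(D)\ge\mathcal L(D)+\frac\mu2\|D\|^2$. Writing $h=\mathrm{dist}(d,\mathcal V)$, we have

$$\tfrac12\ell_jh^2\le\pi_j(d)\le\tfrac32\ell_jh^2,\qquad\nabla\pi_j(d)\perp\mathcal V,\qquad\|\nabla\pi_j(d)\|\le3\ell_jh.$$

The proof is in Appendix B.1.

### 3.2 The iteration

**Inner loop.** Start with $\mathcal V=\{0\}$ and $W=0$. Repeatedly let $D$ be a global minimizer of $\mathcal U$ on $\{D\in\mathrm T_X:\|D\|\le r\}$, and perform the first step that applies.

1. If $\|D\|=r$ or $\mathcal U(D)\le f(X)-\mu r^2/2$, return $D$ as a *descent step*.
2. If $L\|D-W\|>\eta$, set $W=D$ and call $f$ at $X+W$.
3. If $\ell_j\,\mathrm{dist}(Dq_j,\mathcal V)^2>\theta$ for some $j$, compute $BDq_j$ for one such $j$ and add $Dq_j$ to $\mathcal V$.
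4. Otherwise, record $D$. Compute $BD$, then $Y=\nabla\Pi(D)$, then $BY$, and add the columns of $Y$ to $\mathcal V$. If $k$ points have been recorded, return their mean as a *final step*.

**Outer loop.** Given the returned $D$, compute $BD$ and move to

$$X^+=(X+D)(I_p+D^\top BD)^{-1/2}.$$

This point is feasible, and $BX^+$ is known. Output $X^+$ after a final step. Otherwise, run the inner loop from $X^+$.

Each minimization is a trust-region subproblem (Moré and Sorensen, 1983) and uses neither oracle. Steps 2 and 3 refresh the two oracles on separate schedules, in the spirit of gradient sliding (Lan, 2016). Step 4 provides the acceleration. As with Galerkin residuals in Krylov methods, the matrices $Y$ are mutually orthogonal, so averaging shrinks them by $\sqrt k$.

**Lemma 3.2 (Inner loop).** The inner loop stops after at most $4pk$ products and $L/\mu+1$ calls. A descent step satisfies $\mathcal L(D)\le f(X)-\mu r^2/2$. A final step satisfies $\|P_{\mathrm T_X}\nabla\mathcal L(D)\|\le9\eta$.

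**Lemma 3.3 (Return to the manifold).** Suppose that $\kappa(L+\kappa G)r\le\mu/4$, $D\in\mathrm T_X$ and $\|D\|\le r$. Then $f(X^+)\le\mathcal L(D)+\mu r^2/4$. If also $\|P_{\mathrm T_X}\nabla\mathcal L(D)\|\le9\eta$, then $\|\mathrm{grad}f(X^+)\|\le e$.

The proofs are in Appendices B.2 and B.3.

**Theorem 3.4 (Upper bound).** Let Assumptions 2.1 and 2.2 hold, and let

$$0<e\le\min\Big\{\frac{5\mu^2}{\kappa(L+\kappa G)},\ \sqrt{\mu\Delta}\Big\}.$$

In every dimension, the algorithm returns $X\in\mathrm{St}_B(p,n)$ with $\|\mathrm{grad}f(X)\|\le e$. It uses $\mathcal O(N_\star)$ products and $\mathcal O(L\Delta/e^2)$ calls, with absolute constants.

The proof is in Appendix B.4.

## 4 Conclusion

Under (3) and for small $e$, finding an $e$-critical point on the generalized Stiefel manifold takes $\Theta(N_\star)$ products with $B$ in the worst case over the dimension. The order $e^{-2}$ of the landing cannot be improved on this class, even with free gradients. Its factor $p$ can be reduced to $p^{1/2}$ or $p^{3/4}$ under a Frobenius bound on the gradient, and cannot be reduced under a spectral bound.

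The results have three limitations. The lower bound needs a large dimension, since $n$ products reveal $B$, and we have not quantified this dimension. The hard objectives are infinitely differentiable, but their third derivatives are not bounded uniformly in $e$. Finally, the algorithm uses factorizations and exact subproblem solutions, so we make no claim about its running time.

## References

- P. Ablin and G. Peyré. Fast and accurate optimization on the orthogonal manifold without retraction. *AISTATS*, 2022.
- Z. Bai and J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.
- N. Boumal, P.-A. Absil and C. Cartis. Global rates of convergence for nonconvex optimization on manifolds. *IMA J. Numer. Anal.*, 2019.
- M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
- Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
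- M. Dereziński, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- R. Ge, C. Jin, S. Kakade, P. Netrapalli and A. Sidford. Efficient algorithms for large-scale generalized eigenvector computation and canonical correlation analysis. *ICML*, 2016.
- F. Goyens, S. Mataigne and P.-A. Absil. The sketched landing method for large-scale optimization under orthogonality constraints. arXiv:2605.31505, 2026.
- L. Jiang, X. Liu and N. Xiao. A smooth locally exact penalty method for optimization problems over generalized Stiefel manifolds. arXiv:2602.05631, 2026.
- G. Lan. Gradient sliding for composite optimization. *Math. Program.*, 2016.
- W. Liu, Q. Lin and Y. Xu. First-order methods for affinely constrained composite non-convex non-smooth problems: lower complexity bound and near-optimal methods. Preprint, 2023.
- J. J. Moré and D. C. Sorensen. Computing a trust region step. *SIAM J. Sci. Stat. Comput.*, 1983.
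- R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
- S. M. Robinson. A quadratically-convergent algorithm for general nonlinear programming problems. *Math. Program.*, 1972.
- B. Shustin and H. Avron. Riemannian optimization with a preconditioning scheme on the generalized Stiefel manifold. arXiv:1902.01635, 2019.
- M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
- S. Vary, P. Ablin, B. Gao and P.-A. Absil. Optimization without retraction on the random generalized Stiefel manifold. *ICML*, 2024. arXiv:2405.01702.
- H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245, 2026a.
- H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin. Matrix-vector complexity of low-rank approximation. arXiv:2609.35840, 2026b.

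## A Proofs for Section 2

### A.1 Proof of Lemma 2.3

We may assume that the player is deterministic. All limits are in probability as an integer $q$ tends to infinity with the other parameters fixed, and all estimates are uniform over players. Put $d=\lfloor\sqrt K/4\rfloor$.

**Case 1: $d\ge2/\sigma$.** Take $t=\lfloor\sigma pd/2\rfloor$, so that $t\ge p$ and $t\ge\sigma p\sqrt K/32$. Let $m=(d-1)q$ and $y=1-1/d\ge1/2$. Let $W$ be an $m\times m$ Wishart matrix with $dq$ degrees of freedom and identity covariance. Let $\Omega\in\mathbb R^{m\times p}$ be an independent standard Gaussian matrix. Define

$$A=\frac{4d}qW,\quad\Xi=W^{-1/2}\Omega,\quad U=\Xi(\Xi^\top\Xi)^{-1/2},\quad V=(A^{-1}-\tfrac14I)U.$$

*The triple is a link.* The spectral distribution of $W/(dq)$ converges to the Marchenko–Pastur law $\nu_y$, and its extreme eigenvalues converge to $(1\pm\sqrt y)^2$ (Bai and Silverstein, 2010, Chapters 3 and 5). The extreme eigenvalues of $A$ therefore tend to $4/(1+\sqrt y)^2>1$ and $4d^2(1+\sqrt y)^2<K$. So $I\preceq A\preceq KI$ and $\|V\|_2\le1$ with probability tending to one.

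The law $\nu_y$ has density $\sqrt{(x_+-x)(x-x_-)}/(2\pi yx)$, where $x_\pm=(1\pm\sqrt y)^2$. Its first three moments are $1$, $1+y$ and $1+3y+y^2$. The substitution $x\mapsto(1-y)^2/x$ carries $(1-y)x^{-1}\nu_y(dx)$ to $\nu_y$. Hence

$$\frac{\mathrm{Tr}A^{-1-j}}{\mathrm{Tr}A^{-1}}\ \to\ \frac14,\quad\frac{1+y}{16},\quad\frac{1+3y+y^2}{64}\qquad(j=1,2,3).$$

Given $A\succeq I$, the matrix $\Omega^\top A^{-1-j}\Omega$ has mean $\mathrm{Tr}(A^{-1-j})I_p$ and entries of variance at most $2m$. Since $\mathrm{Tr}A^{-1}\ge m/K$, the matrices $U^\top A^{-j}U$ tend to the three limits above times $I_p$. Consequently,

$$U^\top V\to0,\qquad V^\top A^{-1}U\to\frac y{16}I_p,\qquad V^\top A^{-1}V\to\frac{y+y^2}{64}I_p.$$

Both coefficients exceed $1/100$, which proves part 1.

*Early products do not help.* Let $F$ be an orthonormal basis of the span of the queries made before $U$ is shown. It has at most $N$ columns and is independent of $\Omega$. Since $W$ has bounded condition number, $F^\top U$ and $F^\top V$ are of order $m^{-1/2}$ in probability. Thus the Gram matrix of $[F,U]$ tends to the identity and $[F,U]^\top V\to0$. For $\mathcal S=\mathrm{range}[F,U]$, this gives $\|P_{\mathcal S}V\|\to0$.

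*Each later direction helps little.* List the columns of $U$, then all queries in order, then the columns of $Y$. Apply Gram–Schmidt, skipping dependent vectors, and pad the list to a fixed length. This gives orthonormal vectors $v_1,v_2,\dots$. For $l\ge p$, the vector $v_{l+1}$ is determined by $\mathcal F_l=(\Xi,Wv_1,\dots,Wv_l)$.

Let $S_l$ be the Schur complement of $W$ on the orthogonal complement of $v_1,\dots,v_l$. We claim that, given $\mathcal F_l$, its density is proportional to

$$\det(S)^{(q+p-1)/2}\exp(-\tfrac12\mathrm{Tr}S).\tag{6}$$

By Bayes' rule, the density of $W$ given $\Xi$ is proportional to

$$\det(W)^{(q+p-1)/2}\exp\big(-\tfrac12\mathrm{Tr}W-\tfrac12\mathrm{Tr}(\Xi^\top W\Xi)\big).$$

Partition $W$ in an orthonormal basis that starts with $U$, and change variables from $W_{22}$ to $S_p=W_{22}-W_{21}W_{11}^{-1}W_{12}$. The Jacobian is one, and $\det W=\det W_{11}\det S_p$. Both $\mathrm{Tr}W-\mathrm{Tr}S_p$ and $\Xi^\top W\Xi$ are functions of $\mathcal F_p$. This proves (6) for $l=p$.

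The law (6) is orthogonally invariant. Given $\mathcal F_l$, observing $Wv_{l+1}$ is equivalent to observing $S_lv_{l+1}$, and $S_{l+1}$ is the corresponding Schur complement of $S_l$. The same change of variables proves the claim by induction.

Now (6) is a Wishart law whose degrees of freedom exceed its size by $q+p$. For such a matrix and a fixed unit vector $v$, the variable $1/(v^\top S^{-1}v)$ is chi-squared with $q+p+1$ degrees of freedom (Muirhead, 1982, Theorem 3.2.12). By block inversion, $v_{l+1}^\top W^{-1}v_{l+1}=v_{l+1}^\top S_l^{-1}v_{l+1}$. With probability tending to one, all these quantities are therefore at most $2/q$. For $l>p$ we have $U^\top v_l=0$, so

$$\|V^\top v_l\|^2=\|U^\top A^{-1}v_l\|^2\le v_l^\top A^{-1}v_l\le\frac1{2d}.$$

The range of $Y$ lies in the orthogonal sum of $\mathcal S$ and the span of at most $t+p$ of these vectors. Hence

$$\|P_YV\|^2\le\frac{t+p}{2d}+o(1)\le\frac{\sigma p}2+o(1).$$

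**Case 2: $d<2/\sigma$.** Now $\sqrt K\le12/\sigma$, so $t=\lceil\sigma p/4\rceil$ is large enough. Let $O$ be a Haar orthogonal $q\times q$ matrix, and let $U'$ be an independent uniformly random orthonormal $p$-frame. Set

$$A=\frac12\begin{pmatrix}3I&-O^\top\\-O&3I\end{pmatrix},\qquad U=\begin{pmatrix}U'\\0\end{pmatrix},\qquad V=\begin{pmatrix}0\\OU'\end{pmatrix}.$$

The eigenvalues of $A$ are $1$ and $2$. Also $V^\top A^{-1}U=\frac14I_p$ and $V^\top A^{-1}V=\frac34I_p$, so the triple is a link.

A product with $A$ can be simulated by one product with $O$ and one with $O^\top$. Each of these reveals a pair $(x,Ox)$. Let $\mathcal S$ be the span of all the vectors $x$. Those obtained before $U$ is shown are independent of $U'$, and at most $2(t-1)$ come later. Thus $\|P_{\mathcal S}U'\|^2\le2(t-1)+o(1)$.

Given $U'$ and the revealed pairs, $Y$ is fixed. By invariance of the Haar measure, applied one query at a time, $O$ acts on $\mathcal S^\perp$ as a uniformly random isometry onto $(O\mathcal S)^\perp$. The part of $V$ coming from $(I-P_{\mathcal S})U'$ therefore has vanishing projection onto the range of $Y$. We obtain $\|P_YV\|^2\le2(t-1)+o(1)\le\sigma p/2+o(1)$. ∎

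### A.2 Proof of Proposition 2.4

Let $J=(I+Z^\top Z/R^2)^{-1}$ and $J'=(I+ZZ^\top/R^2)^{-1}$. Differentiation gives the self-adjoint operator

$$\mathrm D\rho(Z)[M]=J'MJ-\rho(Z)M^\top\rho(Z)/R^2.$$

Since $\|\rho(Z)\|_2\le R/2$, this operator has norm at most $5/4$ for both the Frobenius and spectral norms. The derivative of $J$ along $M$ is $-(JM^\top\rho+\rho^\top MJ)/R^2$. Hence $J$, and likewise $J'$, is $(1/R)$-Lipschitz. We therefore have

$$\|\mathrm D\rho(Z)[M]-\mathrm D\rho(\tilde Z)[M]\|\le\frac4R\|M\|_2\|Z-\tilde Z\|,\qquad\|\rho(Z)-Z\|_2\le\frac{\|Z\|_2^3}{R^2},\tag{7}$$

where the second bound follows from $\rho(Z)-Z=-ZZ^\top ZJ/R^2$.

The gradient of $\mathrm{Tr}\,\psi(\Sigma)$ is $\psi'(\Sigma)$, and $\phi'$ is even. Thus

$$\nabla_{Z_i}g=\mathrm D\rho(Z_i)[M_i],\qquad M_i=\alpha_iU_i+V_i\Gamma_i,\tag{8}$$

where $\alpha_i=(a_{i-1}^++a_{i-1}^-)\phi'(u_i)\ge0$, $\Gamma_T=0$, and for $i<T$,

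$$\Gamma_i=\phi(u_{i+1})\chi'(\tau_i^+)\psi'(\Sigma_i)+\phi(-u_{i+1})\chi'(\tau_i^-)\psi'(-\Sigma_i)\succeq0.$$

In particular, $\alpha_i$, $\|\Gamma_i\|_2$, $\|M_i\|_2$ and $\|\nabla_{Z_i}g\|_2$ are bounded by absolute constants.

The scalars $u_i$ and $\tau_i^\pm$ are $\mathcal O(p^{-1/2})$-Lipschitz. They enter $M_i$ through bounded Lipschitz coefficients, which multiply matrices of Frobenius norm at most $\sqrt p$. Also $\|\psi'(\Sigma)-\psi'(\tilde\Sigma)\|\le\|\Sigma-\tilde\Sigma\|$, as one sees by expanding both sides in the two eigenbases. So $M_i$ is an $\mathcal O(1)$-Lipschitz function of $(Z_{i-1},Z_i,Z_{i+1})$, and by (7) so is $\nabla_{Z_i}g$. Summing squares over $i$ proves smoothness. Finally, each bracket in (4) lies in $[-2,2]$. ∎

### A.3 Proof of Lemma 2.5

**Part 1.** The spectrum of $B$ lies in $[1,bK]=[1,\kappa]$. The smoothness constant of $f$ is at most $\lambda bC_1\le L$. On the manifold $\mathrm{Tr}X_0\ge-p$, so the initial gap is at most

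$$4pT\lambda bs^2=\frac{4Te^2}{\delta^2\lambda b}\le\Delta.$$

By (3), $Tb^2s^2C_1^2\le b\Delta/G\le p\mu\Delta/G^2\le1$. Hence $\|\nabla f\|_2^2\le\lambda^2(1+Tb^2s^2C_1^2)\le2\lambda^2$.

**Part 2.** Let $X$ be $e$-critical. Write $\nabla f(X)-E=BX\Lambda$ with $\Lambda$ symmetric and $\|E\|\le e$.

*The multiplier is well conditioned.* Put $F=(\nabla f(X)-E)/\lambda$. Then $\|F\|_2\le2$, and the top block $I_p-E_0/\lambda$ of $F$ has singular values at least $1/2$. So $\Lambda$ is invertible and $\frac14I\preceq F^\top B^{-1}F\preceq4I$.

Let $Q=\lambda\Lambda^{-1}$, which is symmetric but possibly indefinite. We have $X=B^{-1}FQ$, so $X^\top BX=Q(F^\top B^{-1}F)Q$. Since $\frac12I\preceq X^\top BX\preceq\frac32I$,

$$Q^2\succeq\tfrac18I,\qquad\|Q\|_2\le3.\tag{9}$$

*The equation of one link.* Fix $i\ge1$ and drop this index where possible. Let $Z=X_i/s$ and $H=\nabla_{Z_i}g$. Block $i$ of $X=B^{-1}FQ$ reads

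$$Z=A^{-1}(H-\tilde E)Q,\qquad\|\tilde E\|\le\frac e{\lambda bs}=\delta\sqrt p.$$

The matrix $\hat Z=A^{-1}HQ$ satisfies $\|\hat Z\|_2\le3C_1$ and $\|Z-\hat Z\|\le3\delta\sqrt p$. By (7), (8) and $\mathrm D\rho(0)=\mathrm{id}$,

$$\|\rho(Z)-\hat Z\|\le\Big(\frac{15}4\delta+\frac{27C_1^3}{R^2}\Big)\sqrt p,\qquad\|H-M\|\le\frac4R\|M\|_2(3C_1+3)\sqrt p.$$

Therefore $\rho(Z)$ equals $A^{-1}(\alpha U+V\Gamma)Q$ up to an error of norm $\mathcal O((\delta+1/R)\sqrt p)$.

Put $w=\alpha+\frac1p\mathrm{Tr}\,\Gamma$. We take the inner product of this approximate identity with $U$ and with $VQ$. Using Definition 2.2, (9) and $\Gamma\succeq0$, we obtain an absolute constant $C$ such that

$$|u|\le3w+C(\delta+1/R),\tag{10}$$

$$\tfrac1p\mathrm{Tr}(\Sigma Q)\ge\tfrac1p\mathrm{Tr}\big((c_1\alpha I+c_2\Gamma)Q^2\big)-C(\delta+1/R)\ge\frac w{800}-C(\delta+1/R).\tag{11}$$

The signs of the multiplier have disappeared from the right side of (11). Fix $\delta$ and $R$ so that $C(\delta+1/R)\le10^{-4}$.

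*Induction.* Suppose that $a_{i-1}^++a_{i-1}^-\ge1$, as is true for $i=1$. If $|u|\le1$, then $w\ge\alpha\ge\phi'(1)>0.4$. If $|u|>1$, then (10) gives $w>0.3$. In both cases, (9) and (11) give

$$\tfrac1p\|\Sigma\|_*\ge\tfrac13\Big(\frac{0.3}{800}-10^{-4}\Big)\ge9\cdot10^{-5}.$$

The function $\psi$ is convex and nondecreasing, and $\psi(x)+\psi(-x)=\psi(|x|)$. Jensen's inequality gives $\tau_i^++\tau_i^-\ge\psi(\|\Sigma\|_*/p)\ge4\gamma$. One of $\tau_i^\pm$ is thus at least $2\gamma$, and the corresponding gate equals one. ∎

### A.4 Proof of Theorem 2.6

Take $\delta$ and $R$ from Lemma 2.5, and put $\sigma=4\gamma/R^2$. Draw the $T$ triples independently from Lemma 2.3, and let $t$ be as in that lemma. If $c$ is small, the bound on $e$ ensures that $e\le\lambda/2$ and $T=\Omega(\mu\Delta/e^2)$. Since $K\ge\kappa G/(p\mu)$, we have $Tt=\Omega(N_\star)$. It therefore suffices to treat algorithms that make fewer than $Tt$ products. We regard the output as one additional call.

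We have $\|\Sigma_j\|\le\frac R2\|P_{X_j}V_j\|$ and $\psi(x)\le x^2/2$. Consequently,

$$\|P_{X_j}V_j\|^2\le\sigma p\ \Longrightarrow\ \tau_j^\pm\le\gamma/2\ \Longrightarrow\ a_j^\pm=0\text{ near }X.\tag{12}$$

Say that a call is in *phase* $i$ if the number of products made before it lies in $[(i-1)t,it)$. Let $f_i$ be the objective with the sum (4) truncated after its $i$th term. It depends only on $U_1,\dots,U_i$ and $V_1,\dots,V_{i-1}$. Consider the *simulated run*, in which products are answered correctly and calls in phase $i$ are answered with $f_i$.

Fix a link $j$ and the index of a call. We construct a player for link $j$.

- It draws the other links itself and carries out the simulated run, using one product with $A_j$ for each product with $B$.
- It asks for $U_j$ once $(j-1)t$ products have been made.
- If the chosen call occurs in a phase $i\le j$, it outputs block $j$ of the argument.
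- Otherwise, it stops before product number $jt$ and outputs zero.

This player never needs $V_j$, and it makes fewer than $t$ products after seeing $U_j$. By Lemma 2.3, it wins with probability $o(1)$.

Take a union bound over the $(N_f+1)T$ choices. For $m$ large enough, independently of the algorithm, the following holds with probability at least $0.99$: all triples are links, and every call in phase $i$ of the simulated run satisfies the premise of (12) for all $j\ge i$.

On this event, $f=f_i$ near each call in phase $i$. By induction over the queries, the real and simulated runs coincide. The output belongs to a phase $i\le T$, so it has $a_T^+=a_T^-=0$. By Lemma 2.5, it is not $e$-critical. Averaging over the triples gives a fixed valid instance on which the algorithm fails with probability at least $0.99$. ∎

### A.5 Proof of Corollary 2.7

Take the one-column instance (5) with $\kappa=2$, $L=G=\Delta=1$ and tolerance $4e$, so that $T=\Omega(e^{-2})$. Replace $B$ by $B\oplus I_{p-1}$, and let $f$ ignore the new coordinates. The proof of Lemma 2.5 is unaffected by this padding. Extend $f$ to $p$ columns by letting it depend only on the first, and complete the starting point with the new coordinate vectors. The resulting instance has $\|\nabla f\|\le1$, and the bounds on $L$ and $\Delta$ are unchanged.

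Let $X$ be $e$-critical with multiplier $\Lambda$. The singular values of $BX$ lie in $[1/\sqrt2,\sqrt3]$. The last $p-1$ columns of $\nabla f(X)$ vanish, so those of $\Lambda$ have total norm at most $\sqrt2e$. By symmetry of $\Lambda$, the first column $x$ of $X$ satisfies

$$\|\nabla f(x)-\Lambda_{11}Bx\|\le(1+\sqrt6)e\le4e,\qquad|x^\top Bx-1|\le\tfrac12.$$

Thus $x$ is $4e$-critical for the one-column problem.

Repeat Appendix A.4, now placing a call in phase $i$ if exactly $i-1$ block multiplications precede it. The player for link $j$ makes no product after seeing $U_j$, so Lemma 2.3 applies. Hence $T$ block multiplications, or $pT$ products, are necessary. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 3.1

If $\lambda_j=0$, then $\pi_j=0$. Otherwise, the matrix $M_j=\ell_jI+\frac12\lambda_jB$ has spectrum in $[\ell_j/2,3\ell_j/2]$, which gives the bounds on $\pi_j$. The minimizer $v$ is linear in $d$, so $\pi_j$ is quadratic. Its gradient $2M_j(d-v)$ is orthogonal to $\mathcal V$ by optimality of $v$, and

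$$\|\nabla\pi_j(d)\|^2\le4\|M_j\|_2\,\pi_j(d)\le9\ell_j^2h^2.$$

The last two terms of $\mathcal U$ are the sum over $j$, at $d=Dq_j$, of

$$\pi_j(d)-\tfrac12\lambda_jd^\top Bd=\min_{v\in\mathcal V}\big\{\ell_j\|d-v\|^2-\lambda_jd^\top Bv+\tfrac12\lambda_jv^\top Bv\big\}.$$

The right side involves $B$ only through its action on $\mathcal V$. Finally, smoothness of $f$ gives

$$\mathcal U(D)\ge\mathcal L(D)+\tfrac\mu2\|D\|^2+\Pi(D)+\tfrac L2\|D-W\|^2,\tag{13}$$

with equality when $W=D$. ∎

### B.2 Proof of Lemma 3.2

*Cost.* The minimum of the surrogate is initially at most $\mathcal U(0)=f(X)$. Enlarging $\mathcal V$ never increases $\mathcal U$. By (13), step 2 lowers the minimum by more than $\eta^2/(2L)$. By Lemma 3.1, step 3 lowers it by more than $\theta/2$, because $\pi_j(Dq_j)$ becomes zero.

The loop stops once the minimum is at most $f(X)-\eta^2/(2\mu)$. Step 2 therefore runs at most $L/\mu+1$ times. The number of executions of step 3 is at most

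$$\frac{\eta^2}{\mu\theta}+1=\frac{\kappa G}{\mu k}+1\le pk+1.$$

Step 4 runs at most $k$ times and costs $2p$ products each time. The total is at most $3pk+1\le4pk$.

*Descent steps.* At each minimizer, $\mathcal L(D)+\frac\mu2\|D\|^2\le\mathcal U(D)\le f(X)$. Either test in step 1 thus gives $\mathcal L(D)\le f(X)-\mu r^2/2$.

*Final steps.* At a recorded point, $\|D\|<r$, so $P_{\mathrm T_X}\nabla\mathcal U(D)=0$. Since step 2 did not apply,

$$\|P_{\mathrm T_X}(\nabla\mathcal L(D)+Y)\|\le3L\|D-W\|+\mu\|D\|\le4\eta.$$

Since step 3 did not apply, Lemma 3.1 gives $\|Y\|^2\le9\theta\sum_j\ell_j\le9k\eta^2$. The columns of $Y=\sum_j\nabla\pi_j(Dq_j)q_j^\top$ are orthogonal to the current $\mathcal V$, which contains the columns of all earlier matrices $Y$. The $k$ matrices $Y$ are therefore mutually orthogonal, and their mean has norm at most $3\eta$.

It follows that the mean of $P_{\mathrm T_X}\nabla\mathcal L(D)$ over the recorded points has norm at most $7\eta$. If $k=1$, this completes the proof. If $k>1$, then $\mu=L$. In $\nabla\mathcal L(D)=\nabla f(X+D)-BD\Lambda$, the second term is linear, and the first varies by at most $2Lr=2\eta$ over the ball. The projected gradient at the mean point thus has norm at most $9\eta$. ∎

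### B.3 Proof of Lemma 3.3

Put $S=D^\top BD$ and $F=X^+-X-D$. The hypothesis gives $\kappa r\le1$, so $\|S\|\le\kappa r^2\le r$. Since $\|X^+\|_2\le1$ and $F=X^+(I-(I+S)^{1/2})$, we have $\|F\|\le\kappa r^2/2$. Furthermore,

$$F+\tfrac12XS=X^+\big(I+\tfrac12S-(I+S)^{1/2}\big)-\tfrac12(D+F)S,$$

which has norm at most $\|S\|^2/8+\frac34r\|S\|\le\kappa r^3$. Using $\langle\nabla f(X),XS\rangle=\langle\Lambda,S\rangle$, we obtain

$$\begin{aligned}f(X^+)&\le f(X+D)+\langle\nabla f(X),F\rangle+Lr\|F\|+\tfrac L2\|F\|^2\\&\le\mathcal L(D)+\kappa(G+L)r^3\le\mathcal L(D)+\mu r^2/4.\end{aligned}$$

For the second claim, there is a symmetric $\Lambda'$ such that

$$E=\nabla f(X+D)-BD\Lambda-BX\Lambda',\qquad\|E\|\le9\eta=9\mu r.$$

Multiplying by $X^\top$ and symmetrizing gives

$$\Lambda'-\Lambda=\mathrm{sym}\big(X^\top[\nabla f(X+D)-\nabla f(X)-BD\Lambda-E]\big),$$

so $\|\Lambda'-\Lambda\|\le10(L+\kappa G)r$. Now

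$$\nabla f(X^+)-BX^+\Lambda'=E+[\nabla f(X^+)-\nabla f(X+D)]-BF\Lambda-B(D+F)(\Lambda'-\Lambda).$$

Its norm is at most $9\eta+16\kappa(L+\kappa G)r^2\le13\eta\le e$. ∎

### B.4 Proof of Theorem 3.4

The first bound on $e$ is equivalent to the condition on $r$ in Lemma 3.3. By Lemmas 3.2 and 3.3, a final step produces a feasible point with $\|\mathrm{grad}f\|\le e$, and a descent step lowers $f$ by at least $\mu r^2/4=e^2/(1600\mu)$. The number of outer iterations is therefore at most $1600\mu\Delta/e^2+1$. This is $\mathcal O(\mu\Delta/e^2)$ by the second bound on $e$.

Forming $BX^{\rm init}$ takes $p$ products. Each outer iteration takes at most $5pk$ products and $L/\mu+2$ calls. Since $\kappa G/(p\mu)\ge1$, we have $pk\mu\le2\sqrt{p\kappa G\mu}$. The totals are $\mathcal O(N_\star)$ products and $\mathcal O(L\Delta/e^2)$ calls. ∎
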